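# Sum-Rate Maximization for Energy Harvesting Nodes by Smoothing: Elementary Convergence Proofs and Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the main theorem of Gregori, Payaró, and Palomar on sum-rate maximization with a power consumption model made of step functions. The theorem asserts that cluster points of (a) global solutions and (b) computed stationary solutions of a sequence of smoothed problems have the same property in the original problem. We show that both parts are false as stated, so no proof at full strength exists, and we give short elementary proofs of corrected statements. For monotone consumption models, which include all models with positive weights and all those simulated in the original work, a single paragraph proves (a). For the same models, (b) holds if every step that is off in the limit is eventually off along the sequence. For causal models with weights of any sign, (a) holds exactly at the feasible cluster points, and (b) holds in a weaker form that only redistributes power among active subchannels.**

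***Index Terms*—Energy harvesting, circuitry power consumption, step functions, smoothing, stationary solutions.**

## I. Introduction

A wireless node that lives on harvested energy may spend as much on powering and starting its circuits as on radiation. These costs jump when a subchannel is switched on, which makes the energy constraints discontinuous. Gregori, Payaró, and Palomar [1] modeled them by weighted sums of products of step functions and proposed the Iterative Smooth and Convex approximation Algorithm (ISCA). The ISCA replaces the steps by increasingly sharp exponentials, an approximation used earlier for feature selection [2], and computes a stationary solution of each smooth problem.

Its convergence guarantee is [1, Theorem 2]. The only proof known to us is the original one. It sandwiches the feasible sets between two auxiliary families, deduces set convergence and epi-convergence, and then applies several results from [3].

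Later works treated related problems. Royset [4] gave conditions for the consistency of approximations with locally Lipschitz constraint functions, and stressed that stationary points require more than epi-convergence. For problems with step functions, Cui, Liu, and Pang [5] introduced a weak notion, pseudo stationarity, and obtained it for limits of approximating problems. Weights of mixed signs, which can destroy closedness of the feasible set, were studied in [6] and [7]. These general difficulties are therefore known, but we are not aware of a correction of [1].

Against this background, our contributions are:

- Proving part (a) of the theorem in one paragraph for *monotone* models. The same paragraph gives part (b) under a premise that the original proof asserts without valid justification.
- Proving part (b) for monotone models when no step *fades*, i.e., when each step that is off in the limit is eventually off along the sequence. No multipliers or constraint qualifications are needed.
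- Proving, for *causal* models with weights of any sign, part (a) at every feasible cluster point and a weaker form of part (b) at every cluster point.
- Disproving both unrestricted statements within the two concrete consumption models of [1].

Section II formulates the problem, and Section III records two properties of the model. The convergence results are in Section IV and the counterexamples in Section V. Section VI concludes.

*Notation:* $\preceq$ is the component-wise order, $\operatorname{supp}\mathbf p=\{i:p_i\ne0\}$, and $\mathbf 1_S$ is the indicator vector of the set $S$.

## II. System Model and Problem Formulation

As in [1], $T$ transmitters share $K$ subcarriers during $N$ slots. Their radiated powers form a vector $\mathbf p$ in the box $\mathcal P=\{\mathbf 0\preceq\mathbf p\preceq\mathbf p^{\max}\}$, and the sum-rate is

$$r(\mathbf p)=\sum_{t,k,n}\log\left(1+\frac{p_t(k,n)h_{tt}(k,n)}{\sigma_t^2(k)+\sum_{t'\ne t}p_{t'}(k,n)h_{t't}(k,n)}\right).$$

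The convergence proofs use only that $r$ is continuously differentiable.

For $x\ge0$, let $\mathcal H_0(x)$ be $0$ at $x=0$ and $1$ otherwise. For $\rho>0$, let $\mathcal H_\rho(x)=1-e^{-x/\rho}$, which increases to $\mathcal H_0(x)$ as $\rho\downarrow0$. The arguments $\phi_1,\dots,\phi_M$ of the steps are nonnegative, concave, and continuously differentiable on the nonnegative orthant. Put

$$\mathbf u^\rho(\mathbf p)=\big(\mathcal H_\rho(\phi_j(\mathbf p))\big)_{j=1}^M .$$

There is one energy causality constraint $m$ for each transmitter and each epoch between energy arrivals. After division by the slot duration, it reads

$$L_m(\mathbf p)+F_m(\mathbf u^\rho(\mathbf p))\le E_m,\qquad L_m(\mathbf p)=\sum_{i\in I_m}p_i. \tag{1}$$

Here $I_m$ indexes the powers of that transmitter up to the end of the epoch, and $E_m\ge0$ accounts for the energy harvested so far. The polynomial $F_m$ gives the cumulative circuitry consumption as a weighted sum of products of steps.

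The original problem $(\hat P)$ maximizes $r$ over the set $\hat{\mathcal P}$ of points of $\mathcal P$ that satisfy (1) with $\rho=0$. Given positive numbers $\rho^\varsigma\downarrow0$, the smooth problem $(\tilde P^\varsigma)$ and its feasible set $\tilde{\mathcal P}^\varsigma$ are defined likewise with $\rho=\rho^\varsigma$.

Two models are singled out in [1]. Fix a transmitter and write $v_{kn}=\mathcal H_\rho(p(k,n))$ and $s_n=\mathcal H_\rho(\sum_kp(k,n))$. The transmitter starts off, so $s_0=0$. In the model $\mathcal C^2$, the circuitry consumption in slot $n$ is

$$\alpha s_n+\beta\sum_kv_{kn}+\gamma(1-s_{n-1})s_n, \tag{2}$$

where $\alpha,\beta,\gamma\ge0$ are the slot, subcarrier, and startup costs. The model $\mathcal C^1$ is the case $\gamma=0$.

A feasible point $\mathbf p$ is *stationary* if $\nabla r(\mathbf p)^{\mathsf T}(\mathbf q-\mathbf p)\le o(\|\mathbf q-\mathbf p\|)$ for feasible $\mathbf q\to\mathbf p$. Local maximizers are stationary, and so are Karush–Kuhn–Tucker (KKT) points of the smooth problems. At a stationary point, $\nabla r(\mathbf p)^{\mathsf T}\mathbf d\le0$ for every *feasible direction* $\mathbf d$, i.e., whenever $\mathbf p+\tau\mathbf d$ is feasible for all small $\tau>0$.

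The assertions of [1, Theorem 2] are:

**(a)** Cluster points of global solutions of $(\tilde P^\varsigma)$ are global solutions of $(\hat P)$.

**(b)** Cluster points of the stationary solutions of $(\tilde P^\varsigma)$ computed by the ISCA are stationary for $(\hat P)$.

## III. Properties of the Power Consumption Model

### A. Monotone and Causal Models

We call a model *monotone* if it can be written as in (1), for all $\rho\ge0$, with every $F_m$ nondecreasing in each variable on $[0,1]^M$. We call it *causal* if, for all $m$ and $\rho\ge0$, $F_m(\mathbf u^\rho(\mathbf p))$ depends only on the powers in $I_m$ and vanishes when they all vanish. Both $\mathcal C^1$ and $\mathcal C^2$ are causal.

*Lemma 1: Every model with positive weights is monotone. So is $\mathcal C^2$ when $\gamma\le\alpha+\beta$.*

*Proof:* The first claim is immediate. For the second, $s_n=1-\prod_k(1-v_{kn})$ for all $\rho\ge0$, so each cumulative sum of (2) is a polynomial in the $v_{kn}$. (It is the multilinear extension [8] of the on/off cost.) With $\pi=\prod_{k'\ne k}(1-v_{k'n})\in[0,1]$, its derivative in $v_{kn}$ is

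$$\beta+\pi\big[\alpha+\gamma(1-s_{n-1})-\gamma s_{n+1}\big]\ \ge\ \beta+\pi(\alpha-\gamma)\ \ge\ 0,$$

where the term $\gamma s_{n+1}$ is absent if $n$ is the last slot of the sum. ∎

The simulations in [1] use $\gamma=0$ or $\gamma=\alpha$, so all their models are monotone.

### B. The Arguments of the Step Functions

*Lemma 2: Each $\phi=\phi_j$ is nondecreasing. If $\phi$ has a zero, then $\phi(\mathbf 0)=0$ and, with $\mathbf g=\nabla\phi(\mathbf 0)\succeq\mathbf 0$,*

$$\phi(\mathbf p)\le\mathbf g^{\mathsf T}\mathbf p,\qquad \phi(\mathbf p)=0\iff\mathbf g^{\mathsf T}\mathbf p=0.$$

*In particular, $\mathbf u^0(\mathbf p)$ depends only on $\operatorname{supp}\mathbf p$.*

*Proof:* A nonnegative concave function on a half-line is nondecreasing. Hence, if $\phi(\mathbf p)=0$, then $\phi$ vanishes on the segment $[\mathbf 0,\mathbf p]$, and $\mathbf g^{\mathsf T}\mathbf p=0$. The tangent bound at $\mathbf 0$ gives the inequality and the converse implication. ∎

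## IV. Convergence of the Smooth Approximation

To study a cluster point, we pass to a subsequence. Thus, throughout this section, $\mathbf p^\varsigma\in\tilde{\mathcal P}^\varsigma$ and $\mathbf p^\varsigma\to\bar{\mathbf p}$. We denote by $\mathcal U$ a fixed open set containing $\bar{\mathbf p}$, possibly the whole space.

### A. Maximizers in Monotone Models

*Theorem 1: If the model is monotone, then $\bar{\mathbf p}\in\hat{\mathcal P}$. If, in addition, each $\mathbf p^\varsigma$ maximizes $r$ on $\tilde{\mathcal P}^\varsigma\cap\mathcal U$, then $\bar{\mathbf p}$ maximizes $r$ on $\hat{\mathcal P}\cap\mathcal U$.*

*Proof:* The left side of (1) is continuous in $\mathbf p$ for $\rho>0$, and it increases to its value at $\rho=0$ as $\rho\downarrow0$. So the sets $\tilde{\mathcal P}^\varsigma$ are closed and nested, with intersection $\hat{\mathcal P}$. Each contains a tail of the sequence, and hence $\bar{\mathbf p}$. Any $\mathbf q\in\hat{\mathcal P}\cap\mathcal U$ lies in every $\tilde{\mathcal P}^\varsigma\cap\mathcal U$, so $r(\mathbf q)\le r(\mathbf p^\varsigma)\to r(\bar{\mathbf p})$. ∎

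This is the classical outer approximation argument, familiar from cutting-plane methods [9]. For positive weights, the nesting was already observed in [1, Lemma 3(b)]. Our point is that nothing else is needed, and that the nesting survives the negative weight in (2) when $\gamma\le\alpha+\beta$.

*Remark 1:* Taking $\mathcal U$ to be the whole space gives (a). The proof of (b) in [1] rests on its equation (22), which says that all late $\mathbf p^\varsigma$ are optimal in one common ball around $\bar{\mathbf p}$. Under that premise, taking $\mathcal U$ to be the ball gives (b). Thus, for monotone models, the paragraph above replaces both arguments. The premise does not follow from stationarity, nor even from strict local optimality, as Section V-B shows.

### B. Stationary Solutions in Monotone Models

We say that *no step fades* if $\phi_j(\bar{\mathbf p})=0$ implies $\phi_j(\mathbf p^\varsigma)=0$ for all large $\varsigma$. By Lemma 2, this holds whenever the nonzero powers in the sequence stay bounded away from zero.

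*Theorem 2: Suppose that the model is monotone, each $\mathbf p^\varsigma$ is stationary for $(\tilde P^\varsigma)$, and no step fades. Then $\bar{\mathbf p}\in\hat{\mathcal P}$ and*

$$\nabla r(\bar{\mathbf p})^{\mathsf T}(\mathbf q-\bar{\mathbf p})\le0 \tag{3}$$

*for all $\mathbf q\in\hat{\mathcal P}$ near $\bar{\mathbf p}$. In particular, $\bar{\mathbf p}$ is stationary for $(\hat P)$.*

*Proof:* See Appendix A. ∎

The comparison points $\mathbf q$ may switch on new subchannels. For $T=1$ the rate is concave, so (3) makes $\bar{\mathbf p}$ a local maximizer.

### C. Causal Models With Weights of Any Sign

Without monotonicity the feasible sets need not be nested. We use instead the standard device of backing off to gain slack (cf. [4, Theorem 2.4(d)]). It works here because scaling the powers saves radiated energy and changes no step.

*Theorem 3: Suppose that the model is causal.*

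*(i) If each $\mathbf p^\varsigma$ maximizes $r$ on $\tilde{\mathcal P}^\varsigma\cap\mathcal U$, then $r(\bar{\mathbf p})\ge r(\mathbf q)$ for all $\mathbf q\in\hat{\mathcal P}\cap\mathcal U$. Hence $\bar{\mathbf p}$ maximizes $r$ on this set if and only if $\bar{\mathbf p}\in\hat{\mathcal P}$.*

*(ii) Let each $\mathbf p^\varsigma$ be stationary for $(\tilde P^\varsigma)$, and let $\mathcal A$ index the smooth constraints that are tight at $\mathbf p^\varsigma$ for infinitely many $\varsigma$. Then (3) holds for every $\mathbf q\in\mathcal P$ with $\operatorname{supp}\mathbf q\subseteq\operatorname{supp}\bar{\mathbf p}$ and $L_m(\mathbf q)\le L_m(\bar{\mathbf p})$ for all $m\in\mathcal A$.*

*Proof:* See Appendix B. ∎

Part (ii) allows fading, but it does not assert that $\bar{\mathbf p}$ is feasible. It fixes the on/off pattern, in the spirit of pseudo stationarity [5], and it also limits the radiated energy to that of $\bar{\mathbf p}$.

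## V. Counterexamples

All examples have $T=1$, unit noise power, and unit slot duration.

### A. Failure of (a) for $\mathcal C^2$

*Proposition 1: For any $\alpha,\beta\ge0$ and $\gamma>\alpha+\beta$, there is an instance of $\mathcal C^2$ in which (a) fails.*

*Proof:* Take $K=1$, $N=3$, gains $(1,0,1)$, power limits $1$, and one epoch with $E=2+3(\alpha+\beta)+\gamma$. On $\mathcal P$ we have $r\le2\log2$, with equality only if $p_1=p_3=1$.

The points $(\theta,2-2\theta,\theta)$ with $1/2\le\theta<1$ consume exactly $E$, and their rates approach $2\log2$. However, $(1,p_2,1)$ consumes $E+p_2$ if $p_2>0$, and $E+\gamma-\alpha-\beta$ if $p_2=0$. Both exceed $E$, so $(\hat P)$ has no global solution.

The sets $\tilde{\mathcal P}^\varsigma$ are compact and contain $\mathbf 0$. Hence the smooth problems have global solutions, and these have a cluster point. ∎

Together with Lemma 1 and Theorem 1, this shows that (a) holds for all instances of $\mathcal C^2$ with given costs if and only if $\gamma\le\alpha+\beta$. The proof in [1] breaks where it takes $\hat{\mathcal P}$ to be closed.

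### B. Failure of (b) for $\mathcal C^1$

For $T=1$, the model $\mathcal C^1$, and no proximal term, the ISCA works as follows. Its inner loop linearizes the smooth constraints at the current feasible point and maximizes $r$ over the resulting subset of $\mathcal P$. It then moves a fraction $a^\nu\in(0,1]$ of the way to the maximizer, where $\sum_\nu a^\nu=\infty$. The loop returns a stationary limit point.

The first loop starts at $\mathbf 0$. Each later loop starts from the previous output, scaled toward $\mathbf 0$ until feasible, which is the general warm start of [1, Section IV-C]. The zero initial point and the absence of a proximal term are the choices made in [1, Section VI].

Take $K=N=2$, $\alpha=\beta=2$, power limits $8$, and one epoch with $E=15$. Let $x_n,y_n$ be the two powers in slot $n$, write $\mathbf p=(x_1,x_2,y_1,y_2)$, and choose the gains so that

$$r=\log(1+x_1)+\log\Big(1+\frac{x_2}{10}\Big)+\sum_{n=1}^2\log\Big(1+\frac{y_n}{40}\Big).$$

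*Proposition 2: In this instance, for every sequence $\rho^\varsigma\downarrow0$ and all step sizes as above, the ISCA outputs are strict local maximizers of the smooth problems and converge to $\bar{\mathbf p}=(8,0,0,0)$. Near $\bar{\mathbf p}$, the set $\hat{\mathcal P}$ coincides with the face $\{x_2=y_2=0\}$ of $\mathcal P$, while $\partial r/\partial y_1(\bar{\mathbf p})=1/40>0$. Hence (b) fails.*

*Proof:* See Appendix C. ∎

In the limit, the algorithm wastes three units of energy on a second slot that needs more than four to open. That energy would have paid for the second subcarrier of the first slot.

Since $\hat{\mathcal P}$ is locally a convex polyhedron, the failure is the same for Bouligand, limiting, and Clarke stationarity on $\hat{\mathcal P}$. It also persists under the convention of [1, Appendix C], where a stationary solution is a point of zero gradient or a local optimum.

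### C. The Restrictions in Theorem 3

*Remark 2 (Causality):* Part (i) can fail without causality. Maximize $\log(1+p_2)$ on $[0,1]^2$, with first-epoch constraint $p_1+2\mathcal H_0(2p_2)-\mathcal H_0(p_2)\le1$ and ample energy in the second epoch. The point $(0,1)$ is feasible. The smooth constraint is $p_1+e^{-p_2/\rho}\le2e^{-2p_2/\rho}$, which forces $p_2\le\rho\log2$. So all cluster points are feasible but have rate zero.

*Remark 3 (Radiated Energy):* In part (ii), $L_m(\bar{\mathbf p})$ cannot be replaced by the energy actually available for radiation. Maximize $\log(1+x)+\log(1+z)$ on $[0,3]^2$ subject to $x+z+\mathcal H_0(x)\le2$. A point on the smooth boundary $z=1-x+e^{-x/\rho}$ is a KKT point if

$$\frac{1+z}{1+x}=1+\frac{e^{-x/\rho}}{\rho}.$$

For small $\rho$, the left side is the smaller one at $x=0$ and the larger one at $x=\sqrt\rho$. So there is a root in between, and it satisfies $e^{-x/\rho}\le2\rho$. These KKT points tend to $(0,1)$, although $(0,2)$ is feasible.

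## VI. Conclusion

The convergence theorem of [1] does not hold at its stated strength. For monotone models, its global part follows from the nesting of the feasible sets alone, and its stationary part holds when no step fades. For causal models with arbitrary weights, feasible cluster points of global solutions are optimal, and cluster points of stationary solutions satisfy a weaker first-order condition. In a run of the ISCA, powers that tend to zero while remaining positive should therefore be treated as a warning.

## Appendix

### A. Proof of Theorem 2

Theorem 1 gives $\bar{\mathbf p}\in\hat{\mathcal P}$. Pass to a subsequence on which $\mathbf p^\varsigma$ has a fixed support $S$, which then contains $\operatorname{supp}\bar{\mathbf p}$. Write $\rho=\rho^\varsigma$, $\mathbf u^\varsigma=\mathbf u^\rho(\mathbf p^\varsigma)$, and $\bar{\mathbf u}=\mathbf u^0(\bar{\mathbf p})$. Since no step fades, each entry of $\mathbf u^\varsigma-\bar{\mathbf u}$ is eventually zero or exponentially small in $1/\rho$. Thus

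$$\|\mathbf u^\varsigma-\bar{\mathbf u}\|=o(\rho). \tag{4}$$

Let $\mathbf q\in\hat{\mathcal P}$ be near $\bar{\mathbf p}$ and put $\mathbf v=\mathbf u^0(\mathbf q)$. By continuity of the $\phi_j$, we have $\mathbf v\succeq\bar{\mathbf u}$. If constraint $m$ is tight at $\bar{\mathbf p}$, then

$$0\le F_m(\mathbf v)-F_m(\bar{\mathbf u})\le L_m(\bar{\mathbf p}-\mathbf q).$$

As $F_m$ takes finitely many values on $\{0,1\}^M$, for $\mathbf q$ near enough to $\bar{\mathbf p}$ this gives

$$F_m(\mathbf v)=F_m(\bar{\mathbf u}),\qquad L_m(\mathbf q)\le L_m(\bar{\mathbf p}). \tag{5}$$

Fix such a $\mathbf q$ and $\epsilon>0$. It suffices to show that $\mathbf d=\mathbf q-\bar{\mathbf p}-\epsilon\mathbf 1_S$ is a feasible direction at $\mathbf p^\varsigma$ for large $\varsigma$. Then $\nabla r(\mathbf p^\varsigma)^{\mathsf T}\mathbf d\le0$, and (3) follows by letting $\varsigma\to\infty$ and then $\epsilon\to0$.

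The direction respects the box. If $p_i^\varsigma=0$, then $d_i=q_i\ge0$. If $p_i^\varsigma=p_i^{\max}$ with $\varsigma$ large, then $\bar p_i=p_i^{\max}$ and $d_i\le0$.

By (4), a constraint that is slack at $\bar{\mathbf p}$ is eventually slack at $\mathbf p^\varsigma$. So let $m$ be tight at $\bar{\mathbf p}$. Since $\mathcal H_\rho'=(1-\mathcal H_\rho)/\rho$, the derivative of the left side of (1) at $\mathbf p^\varsigma$ along $\mathbf d$ is

$$L_m(\mathbf d)+\sum_j\frac{(1-u_j^\varsigma)\,\partial_jF_m(\mathbf u^\varsigma)}{\rho}\,\nabla\phi_j(\mathbf p^\varsigma)^{\mathsf T}\mathbf d. \tag{6}$$

Every term of the sum tends to zero:

- If $v_j=1$, the polynomial $(1-u_j)\partial_jF_m(\mathbf u)$ vanishes at $\bar{\mathbf u}$. Indeed, either $\bar u_j=1$, or (5) and monotonicity make $F_m$ constant as the $j$-th entry of $\bar{\mathbf u}$ rises from $0$ to $1$. By (4), the polynomial is $o(\rho)$ at $\mathbf u^\varsigma$.
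- If $v_j=0$, then $\phi_j$ vanishes at $\mathbf q$, at $\bar{\mathbf p}$, and eventually at $\mathbf p^\varsigma$. For small $\tau\ge0$, the point $\mathbf p^\varsigma+\tau\mathbf d$ is supported in $S\cup\operatorname{supp}\mathbf q$, so $\phi_j$ vanishes there by Lemma 2. The term is zero.

If $I_m$ meets $S$, then $L_m(\mathbf d)\le-\epsilon$ by (5), so (6) is eventually negative. Otherwise, $L_m(\mathbf q)\le L_m(\bar{\mathbf p})=0$. At $\mathbf p^\varsigma+\tau\mathbf d$ we then have $L_m=0$ and, by the second item, $\mathbf u^\rho\preceq\mathbf v$, so the left side of (1) is at most $F_m(\mathbf v)\le E_m$. In both cases constraint $m$ holds for small $\tau>0$. ∎

### B. Proof of Theorem 3

*(i)* Let $\mathbf q\in\hat{\mathcal P}\cap\mathcal U$ and take $\theta\in(0,1)$ with $\theta\mathbf q\in\mathcal U$. By Lemma 2, $\mathbf u^0(\theta\mathbf q)=\mathbf u^0(\mathbf q)$. If $L_m(\mathbf q)>0$, then $\theta\mathbf q$ satisfies (1) strictly at $\rho=0$, and hence also for small $\rho$. If $L_m(\mathbf q)=0$, causality reduces (1) to $0\le E_m$. So $\theta\mathbf q\in\tilde{\mathcal P}^\varsigma$ for large $\varsigma$, which gives $r(\theta\mathbf q)\le r(\bar{\mathbf p})$. Let $\theta\to1$.

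*(ii)* Write $\mathbf p=\mathbf p^\varsigma$ and $\rho=\rho^\varsigma$. We first show that, for $\phi=\phi_j$ and $i\in\operatorname{supp}\bar{\mathbf p}$,

$$\partial_i(\mathcal H_\rho\circ\phi)(\mathbf p)=\rho^{-1}e^{-\phi(\mathbf p)/\rho}\,\partial_i\phi(\mathbf p)\to0. \tag{7}$$

This is clear if $\phi(\bar{\mathbf p})>0$. Otherwise, take $\mathbf g$ from Lemma 2, and obtain $\mathbf z$ from $\mathbf p$ by zeroing the entries outside $\operatorname{supp}\mathbf g$. Since $\mathbf g^{\mathsf T}\bar{\mathbf p}=0$, we have $z_i=0$ and $\mathbf z\to\mathbf 0$. Also $\|\mathbf z\|=O(\mathbf g^{\mathsf T}\mathbf z)$ and $\mathbf g^{\mathsf T}\mathbf z=\mathbf g^{\mathsf T}\mathbf p\ge\phi(\mathbf p)$. Differentiability at $\mathbf 0$ therefore gives $\phi(\mathbf z)\ge(1-o(1))\phi(\mathbf p)$. As $\phi$ is nondecreasing and concave,

$$0\le p_i\,\partial_i\phi(\mathbf p)\le\nabla\phi(\mathbf p)^{\mathsf T}(\mathbf p-\mathbf z)\le\phi(\mathbf p)-\phi(\mathbf z)\le o(1)\,\phi(\mathbf p).$$

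Now (7) follows because $p_i\to\bar p_i>0$ and $se^{-s}\le1$ for $s\ge0$.

Fix $\theta\in(0,1)$ and put $\mathbf d=\theta\mathbf q-\bar{\mathbf p}$. This direction is supported in $\operatorname{supp}\bar{\mathbf p}$ and has $d_i\le0$ wherever $\bar p_i=p_i^{\max}$. It thus respects the box at $\mathbf p^\varsigma$ for large $\varsigma$. Constraints outside $\mathcal A$ are eventually slack.

Let $m\in\mathcal A$. If $L_m(\bar{\mathbf p})=0$, then $\mathbf d$ vanishes on $I_m$ and, by causality, leaves the constraint unchanged. Otherwise $L_m(\mathbf d)<0$. By (7) and the boundedness of $\nabla F_m$ on $[0,1]^M$, the derivative of the constraint along $\mathbf d$ is $L_m(\mathbf d)+o(1)$, which is eventually negative.

So $\mathbf d$ is eventually a feasible direction, and $\nabla r(\mathbf p^\varsigma)^{\mathsf T}\mathbf d\le0$. Let $\varsigma\to\infty$ and then $\theta\to1$. ∎

### C. Proof of Proposition 2

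The smooth constraint is $G\le15$, where

$$G=\sum_{n=1}^2\big[x_n+y_n+2\mathcal H_\rho(x_n+y_n)+2\mathcal H_\rho(x_n)+2\mathcal H_\rho(y_n)\big].$$

Since $G$ is concave, linearizing it at a feasible point yields a convex subset of $\tilde{\mathcal P}^\varsigma$ that contains this point. Define the convex set $\mathcal K$ and the path $\Gamma\subset\mathcal K$ by

$$\mathcal K=\{\mathbf p\in\mathcal P:\ y_1=y_2=0,\ x_2\le x_1\},\qquad\Gamma=\{\mathbf p\in\mathcal K:\ x_2=0\text{ or }x_1=8\}.$$

*1) The iterates stay in $\mathcal K$.* At a point of $\mathcal K$, the coefficients of $x_n$ and $y_n$ in the linearized constraint are

$$c_n=1+\frac4\rho e^{-x_n/\rho},\qquad c_n'=1+\frac2\rho+\frac2\rho e^{-x_n/\rho}.$$

They satisfy $c_1\le c_2\le2c_n'$. Throughout $\mathcal P$, we have $\partial_{x_1}r\ge1/9$, $1/18\le\partial_{x_2}r\le1/10$, and $\partial_{y_n}r\le1/40$. Hence

$$\frac{\partial_{x_1}r}{c_1}>\frac{\partial_{x_2}r}{c_2}>\frac{\partial_{y_n}r}{c_n'}. \tag{8}$$

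The maximizer $\breve{\mathbf p}$ of the subproblem therefore fills $x_1$ before using $x_2$, and fills both before using any $y_n$. It cannot fill both, since $16>15$. So $\breve{\mathbf p}\in\Gamma$, and the linearized constraint is tight at $\breve{\mathbf p}$. As $\mathcal K$ is convex and contains $\mathbf 0$, all iterates and warm starts lie in $\mathcal K$.

*2) The output of each inner loop.* Along $\Gamma$, the function $G$ increases strictly. It is below $12$ at $(8,0,0,0)$ and above $16$ at $(8,8,0,0)$. So $G=15$ at exactly one point $\mathbf p^\varsigma=(8,\xi,0,0)$ of $\Gamma$, and $0<\xi<8$.

By concavity of $r$, a stationary point solves its own subproblem. By step 1, $\mathbf p^\varsigma$ is thus the only possible stationary point in $\mathcal K$.

It is also a limit point of the loop. Since $r$ is strongly concave on $\mathcal P$, a step from $\mathbf p$ raises $r$ by at least $\kappa a^\nu\|\breve{\mathbf p}-\mathbf p\|^2$, for a fixed $\kappa>0$. As $r$ is bounded and $\sum_\nu a^\nu=\infty$, we have $\breve{\mathbf p}-\mathbf p\to\mathbf 0$ along a subsequence. Any limit point of that subsequence lies on $\Gamma$ and has $G=15$.

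*3) Strict local optimality.* At $\mathbf p^\varsigma$, put $\lambda=\partial_{x_2}r/c_2>0$. By (8),

$$\nabla r=\lambda\nabla G+(\mu_0,0,-\mu_1,-\mu_2)^{\mathsf T}\quad\text{with }\mu_0,\mu_1,\mu_2>0.$$

A tangent direction $\mathbf d$ to $\tilde{\mathcal P}^\varsigma$ satisfies $\nabla G^{\mathsf T}\mathbf d\le0$, $d_{x_1}\le0$, and $d_{y_1},d_{y_2}\ge0$. Hence $\nabla r^{\mathsf T}\mathbf d<0$ unless all four hold with equality, which forces $\mathbf d=\mathbf 0$. So $\mathbf p^\varsigma$ is a strict local maximizer, and in particular it is stationary.

*4) The limit.* The equation $G=15$ gives $4\mathcal H_\rho(\xi)\le7-4\mathcal H_\rho(8)$, and the right side tends to $3$. So $\xi=O(\rho)$ and $\mathbf p^\varsigma\to\bar{\mathbf p}=(8,0,0,0)$.

Finally, consider in the original problem a point of $\mathcal P$ with $x_1>7$ and $y_1<1$. If it uses the second slot, it consumes at least $x_1+8>15$. If it does not, it consumes at most $x_1+y_1+6<15$. This is the stated local description of $\hat{\mathcal P}$. ∎
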